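# Convergence of Adaptive Fourier Sums by an Elementary Blaschke Product Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Plonka and Pototskaia for adaptive Fourier sums in the Takenaka-Malmquist basis. Let $m\ge 1$ be an integer, let $\alpha\ge0$, and suppose that the $m$-th differences of the Fourier coefficients of $f\in H^2$ are $\mathcal O(k^{-m-1}(\log k)^{-\alpha})$. For explicit real zeros depending only on $m$ and $N$, we show that the $N$-th adaptive Fourier sum has $L^2$-error $\mathcal O(N^{-m-1/2}(\log N)^{-\alpha})$. The case $\alpha>1/2$, $m=\lfloor\alpha\rfloor+1$ contains their theorem, which gives the rate $N^{-\alpha}$. The proof uses a pointwise bound for one Blaschke factor, summation by parts and Parseval's identity. It needs neither AAK theory nor singular values of Hankel operators. A separate short argument shows that our rate is optimal in the worst case over the class, even if the zeros may depend on the function.

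**Keywords** Adaptive Fourier sum · Takenaka-Malmquist basis · Blaschke product · Rational approximation · Convergence rate

**Mathematics Subject Classification** 30J10 · 41A20 · 41A25 · 42A16

## 1 Introduction

This paper is concerned with the speed of convergence of Fourier expansions in rational orthonormal systems. Our aim is to prove the main theorem of Plonka and Pototskaia [9, Theorem 3.5] by elementary means.

We first fix the notation. Let $\mathbb D$ be the open unit disk, and let $H^2$ be the Hardy space of power series $f(z)=\sum_{k\ge0}c_kz^k$ with square summable coefficients. We identify $f$ with its boundary function $f(e^{it})$, so that

$$
\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{it})\overline{g(e^{it})}\,dt,\qquad \|f\|^2=\sum_{k=0}^\infty|c_k|^2 .
$$

Every real-valued function in $L^2([0,2\pi))$ is of the form $2\operatorname{Re}f$ with $f\in H^2$. Our $f$ is called $f^+$ in [9].

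For $a\in\mathbb D$ let $b_a(z):=(z-\bar a)/(1-az)$. This Blaschke factor has modulus one on the unit circle and modulus less than one in $\mathbb D$. Any "zeros" $z_0,\dots,z_N\in\mathbb D$, with repetitions allowed, determine the orthonormal Takenaka-Malmquist system [12,14] and the $N$-th adaptive Fourier sum of $f$,

$$
B_\ell(z):=\frac{\sqrt{1-|z_\ell|^2}}{1-z_\ell z}\prod_{k=0}^{\ell-1}b_{z_k}(z),\qquad f_N:=\sum_{\ell=0}^N\langle f,B_\ell\rangle B_\ell . \tag{1.1}
$$

The question is how small $\|f-f_N\|$ becomes for well chosen zeros. Write $\Delta c_k:=c_{k+1}-c_k$. Plonka and Pototskaia showed that if $\alpha>1/2$ and

$$
\Delta^\nu c_k=\mathcal O\big(k^{-1-\nu}(\log k)^{-\alpha}\big),\qquad k\to\infty,\quad \nu=0,\dots,\lfloor\alpha\rfloor+1, \tag{1.2}
$$

then zeros can be chosen for each $N$ so that $\|f-f_N\|=\mathcal O(N^{-\alpha})$.

Their proof is the only one that we know of. It uses the theorems of Adamjan, Arov and Krein (AAK) [1] and of Kronecker to bound the error by a singular value of the infinite Hankel matrix $(c_{j+k})$. It then applies a singular value estimate of Pushnitski and Yafaev [10]. For $\alpha\ge1/2$, that estimate rests on Peller's description of Hankel operators in weak Schatten classes [8], which is obtained from Besov spaces by real interpolation. Another general tool for such questions is Pekarskii's characterization of rates of rational approximation in Hardy spaces by Besov spaces [7]. We use none of these results.

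Our argument runs as follows. The error $g=f-f_N$ is divisible by the Blaschke product $\Phi=b_{z_0}\cdots b_{z_N}$. Summing by parts $m$ times in $\|g\|^2=\langle f,g\rangle$ replaces $c_k$ by the small numbers $\Delta^mc_k$, at the price of dividing $g$ by $(1-z)^m$. It is therefore enough to choose zeros for which $\Phi(z)/(1-z)^m$ is small inside the disk. The points $1-2^{-j}$, with geometrically decreasing multiplicities, have this property. For $m=\lfloor\alpha\rfloor+1$ we obtain the rate $N^{-m-1/2}(\log N)^{-\alpha}$, which improves on $N^{-\alpha}$ by more than a factor $N^{1/2}$.

The ingredients have a long history. The factorization of the error is classical, see [14] and also [2, Theorem 1]. Clustering zeros geometrically at a singularity, and estimating the resulting product scale by scale, goes back to Newman [6] and was developed by Gončar [5] and Ganelius [4]. The benefit of thinning out the cluster near the singularity is discussed in [13]. Lemma 2.2 below is a simple estimate of this kind. Repeated summation by parts and dyadic blocks also appear in [10], where they serve to verify Peller's criterion. Our contribution is to apply these devices directly to the error $f-f_N$.

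In Sect. 2 we choose the zeros and estimate their Blaschke product. Section 3 contains the error estimate and completes the proof of the theorem of [9]. Section 4, which is not needed for that proof, shows that the rate is optimal in the worst case.

## 2 Adaptive Fourier Bases with Explicit Zeros

We start with the classical factorization of the error, which holds for arbitrary zeros.

**Lemma 2.1** *Let $f\in H^2$, $z_0,\dots,z_N\in\mathbb D$ and $\Phi:=b_{z_0}\cdots b_{z_N}$. Then $g:=f-f_N$ satisfies $\|g\|^2=\langle f,g\rangle$, and $g=\Phi h$ for some $h\in H^2$ with $\|h\|=\|g\|$.*

**Proof** The function $g$ is orthogonal to $B_0,\dots,B_N$, which gives the first claim. Suppose that $g=b_{z_0}\cdots b_{z_{\ell-1}}h_\ell$ with $h_\ell\in H^2$ and $\ell\le N$. This holds for $\ell=0$ with $h_0=g$. Since Blaschke factors are unimodular on the circle,

$$
0=\langle g,B_\ell\rangle=\sqrt{1-|z_\ell|^2}\,\Big\langle h_\ell,\frac1{1-z_\ell z}\Big\rangle=\sqrt{1-|z_\ell|^2}\;h_\ell(\bar z_\ell).
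$$

Hence $h_{\ell+1}:=h_\ell/b_{z_\ell}$ lies in $H^2$ and has the same norm as $h_\ell$. Take $h:=h_{N+1}$. $\square$

Now fix integers $m\ge1$ and $N\ge0$, and define the real numbers

$$
\varepsilon:=\frac1{4m+1},\qquad n:=(1-2^{-\varepsilon})(N+1).
$$

We choose the following $N+1$ zeros, in any order:

$$
1-2^{-j}\ \text{ with multiplicity } n_j:=\lfloor 2^{-\varepsilon j}n\rfloor\quad(j\ge1),\qquad 0\ \text{ with multiplicity } n_0:=N+1-\sum_{j\ge1}n_j . \tag{2.1}
$$

Since $\sum_{j\ge1}2^{-\varepsilon j}n=N+1-n$, we have $n_0\ge n$. In particular, for every $j\ge0$ the point $1-2^{-j}$ has multiplicity $n_j\ge 2^{-\varepsilon j}n-1$.

**Lemma 2.2** *There is a constant $C_m$, depending only on $m$, such that the Blaschke product $\Phi$ of the zeros (2.1) satisfies*

$$
\frac{|\Phi(z)|}{|1-z|^m}\le \frac{C_m}{\big(n(1-|z|)\big)^{m+1/4}},\qquad z\in\mathbb D .
$$

**Proof** Put $\delta:=1-|z|$ and $d:=|1-z|$, so that $0<\delta\le d<2$. Choose $j\ge0$ with $d/2<2^{-j}\le d$, and let $a:=1-2^{-j}$. Then $|1-az|\le d+2^{-j}\le2d$, and

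$$
1-|b_a(z)|^2=\frac{(1-a^2)(1-|z|^2)}{|1-az|^2}\ge\frac{(d/2)\,\delta}{4d^2}=\frac{\delta}{8d}.
$$

Thus $|b_a(z)|\le e^{-\delta/(16d)}$. This factor occurs $n_j\ge nd^{\varepsilon}/2-1$ times in $\Phi$. Discarding all other factors, we get

$$
|\Phi(z)|\le e^{1/16}e^{-y},\qquad y:=\frac{n\delta}{32\,d^{1-\varepsilon}} .
$$

The claim follows because $y^{m+1/4}e^{-y}$ is bounded for $y>0$ and $(1-\varepsilon)(m+\tfrac14)=m$. $\square$

## 3 Convergence of Adaptive Fourier Sums

### 3.1 The Error Estimate

Only the differences of highest order enter our estimate.

**Theorem 3.1** *Let $m\ge1$ be an integer and $\alpha\ge0$. Suppose that $f(z)=\sum_{k\ge0}c_kz^k\in H^2$ satisfies*

$$
|\Delta^mc_k|\le A\,(k+1)^{-m-1}\big(\log(k+2)\big)^{-\alpha},\qquad k\ge0. \tag{3.1}
$$

*Then for every $N\ge0$ the adaptive Fourier sum with the zeros (2.1) satisfies*

$$
\|f-f_N\|\le C\,A\,(N+1)^{-m-1/2}\big(\log(N+2)\big)^{-\alpha},
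$$

*where $C$ depends only on $m$ and $\alpha$.*

**Proof** Below, $C$ denotes constants depending only on $m$ and $\alpha$. Write $g=f-f_N=\Phi h$ as in Lemma 2.1, and let

$$
\frac{g(z)}{(1-z)^\nu}=\sum_{k=0}^\infty g_{\nu,k}\,z^k,\qquad \nu=0,\dots,m .
$$

*1. Summation by parts.* Let $1\le\nu\le m$. The numbers $g_{\nu,k}$ are the partial sums of $(g_{\nu-1,k})_k$. The Cauchy-Schwarz inequality gives $g_{1,k}=\mathcal O(k^{1/2})$, and hence $g_{\nu,k}=\mathcal O(k^{\nu-1/2})$. Since $c_k\to0$, we have $\Delta^{\nu-1}c_k=-\sum_{j\ge k}\Delta^\nu c_j$, so that $\Delta^{\nu-1}c_k=\mathcal O(k^{-\nu})$ by downward induction from (3.1). Therefore the boundary term in

$$
\sum_{k=0}^{K}\Delta^{\nu-1}c_k\,\overline{g_{\nu-1,k}}=\Delta^{\nu-1}c_K\,\overline{g_{\nu,K}}-\sum_{k=0}^{K-1}\Delta^{\nu}c_k\,\overline{g_{\nu,k}}
$$

tends to zero as $K\to\infty$. Moreover, $g_{m,k}=0$ for $k<n$, because $\Phi$ vanishes to order $n_0\ge n$ at the origin. Summing by parts $m$ times, we obtain

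$$
\|g\|^2=\langle f,g\rangle=(-1)^m\sum_{k\ge n}\Delta^mc_k\,\overline{g_{m,k}} . \tag{3.2}
$$

*2. Parseval's identity on a smaller circle.* Let $K>1$ be real and $r:=1-1/(2K)$. Then $r^k\ge1/2$ for $0\le k<K$. By Lemma 2.2,

$$
\sum_{k<K}|g_{m,k}|^2\le4\sum_{k=0}^\infty|g_{m,k}|^2r^{2k}
=\frac4{2\pi}\int_0^{2\pi}\frac{|\Phi(re^{it})|^2}{|1-re^{it}|^{2m}}\,|h(re^{it})|^2\,dt
\le C\Big(\frac Kn\Big)^{2m+1/2}\|g\|^2 . \tag{3.3}
$$

Here we used that the mean of $|h|^2$ over $|z|=r$ is at most $\|h\|^2=\|g\|^2$.

*3. A geometric series.* Split the sum in (3.2) into the blocks $K/2\le k<K$ with $K=2^jn$, $j\ge1$. A block contains at most $K$ integers and is empty unless $K>1$. By (3.1), (3.3) and the Cauchy-Schwarz inequality, its contribution has modulus at most

$$
\frac{CA\,K^{-m-1}}{(\log(n+2))^{\alpha}}\;K^{1/2}\Big(\frac Kn\Big)^{m+1/4}\|g\|
=2^{-j/4}\,\frac{CA\,n^{-m-1/2}}{(\log(n+2))^{\alpha}}\,\|g\| .
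$$

Summing over $j$ gives $\|g\|\le CA\,n^{-m-1/2}(\log(n+2))^{-\alpha}$. This is the assertion, since $n/(N+1)$ is a positive constant depending only on $m$. $\square$

### 3.2 The Theorem of Plonka and Pototskaia

We can now deduce [9, Theorem 3.5], with the dependence on $f$ made explicit.

**Theorem 3.2** *Let $\alpha>1/2$, and let the coefficients of $f\in H^2$ satisfy (1.2). Put $m:=\lfloor\alpha\rfloor+1$ and*

$$
A:=\sup_{k\ge0}\,(k+1)^{m+1}\big(\log(k+2)\big)^\alpha|\Delta^mc_k| .
$$

*Then $A<\infty$, and for every $N\ge1$ the adaptive Fourier sum with the zeros (2.1) satisfies*

$$
\|f-f_N\|\le C_\alpha A\,N^{-\alpha},
$$

*where $C_\alpha$ depends only on $\alpha$. Moreover, $\|f-f_N\|\le N^{-\alpha}$ as soon as $N\ge(C_\alpha A)^2$.*

**Proof** Condition (1.2) with $\nu=m$ says that $A$ is finite. Since $m>\alpha$ and $\log(N+2)>1$, Theorem 3.1 yields $\|f-f_N\|\le C_\alpha A\,N^{-\alpha-1/2}$. Both claims follow. $\square$

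**Remark 3.3**

1. In [9] the conclusion is stated as an asymptotic estimate $\|f-f_N\|\le C_\alpha N^{-\alpha}$ with a constant depending only on $\alpha$. The last claim of Theorem 3.2 gives this with constant $1$. A bound valid for all $N$ must contain a factor such as $A$, because the error is homogeneous in $f$. A corresponding factor is present in [10, Theorem 2.2].

2. Multiple zeros and zeros at the origin are admitted in [9], but they can also be avoided. By (1.1), $f_N$ depends continuously on $(z_0,\dots,z_N)$. At the cost of doubling the constant in Theorem 3.1, we may therefore move the zeros (2.1) to pairwise distinct points of $(0,1)$. By partial fractions, the Fourier coefficients of $f_N$ are then an exponential sum $\sum_{\ell=0}^Na_\ell z_\ell^k$.

3. We do not reprove the singular value estimate of [10], and our faster rate does not contradict its sharpness. If $c_k=k^{-1}(\log k)^{-\alpha}$ for $k\ge2$, then the singular values of $(c_{j+k})$ have the exact order $N^{-\alpha}$, see [11]. The loss in [9] comes from bounding the $\ell^2$-norm of a sequence by the operator norm of its Hankel matrix.

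## 4 Optimality of the Convergence Rate

We now show that no choice of zeros improves Theorem 3.1 uniformly over the class (3.1). The argument uses Kronecker's observation that rational functions generate Hankel matrices of small rank. For other lower bounds in $H^2$ derived from Hankel operators, see [2,3].

**Theorem 4.1** *Let $m\ge1$ and $N\ge0$ be integers, and let $\alpha\ge0$. There is a polynomial $f$, depending on $m$, $\alpha$ and $N$, that satisfies (3.1) with $A=1$ and for which*

$$
\|f-f_N\|\ge2^{-3m-2-\alpha}\,(N+1)^{-m-1/2}\big(\log(N+2)\big)^{-\alpha}
$$

*for every choice of $z_0,\dots,z_N\in\mathbb D$.*

**Proof** Let $L:=2N+2$ and $\gamma:=2^{-m}(2L)^{-m-1}(\log 2L)^{-\alpha}$. Put $c_k:=\gamma e^{\pi ik^2/L}$ for $0\le k\le2L-2$ and $c_k:=0$ otherwise. Then $|\Delta^mc_k|\le2^m\gamma$ for $k\le2L-2$, and $\Delta^mc_k=0$ for larger $k$. Thus (3.1) holds with $A=1$. The matrix $H:=(c_{j+k})_{j,k=0}^{L-1}$ has the entries

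$$
\gamma\,e^{\pi ij^2/L}\,e^{2\pi ijk/L}\,e^{\pi ik^2/L},
$$

so that $H^*H=\gamma^2L\,I$.

For arbitrary zeros, write $f_N(z)=\sum_k\tilde c_kz^k$ and $\tilde H:=(\tilde c_{j+k})_{j,k=0}^{L-1}$. By (1.1), $f_N(z)\prod_{\ell=0}^N(1-z_\ell z)$ is a polynomial of degree at most $N$. Comparing coefficients shows that each column of $\tilde H$ with index $k\ge N+1$ is a linear combination of the preceding columns. Hence $\tilde H$ has rank at most $N+1$, and its kernel contains orthonormal vectors $v_0,\dots,v_N$.

Each difference $c_k-\tilde c_k$ occupies at most $L$ entries of $H-\tilde H$. In terms of the Frobenius norm, this gives

$$
L\,\|f-f_N\|^2\ge\|H-\tilde H\|_F^2\ge\sum_{\ell=0}^N\|Hv_\ell\|_2^2=(N+1)\gamma^2L .
$$

So $\|f-f_N\|\ge\gamma\sqrt{N+1}$, and the claim follows from $2L=4(N+1)\le(N+2)^2$. $\square$

## 5 Conclusion

The convergence theorem of [9] follows from a pointwise estimate for a Blaschke product, summation by parts and Parseval's identity. Under condition (3.1), the explicit zeros (2.1) give the rate $N^{-m-1/2}(\log N)^{-\alpha}$ by an orthogonal projection that does not depend on the function. Adapting the zeros to the function can improve the worst-case error over this class only by a constant factor. For individual functions, such as rational ones, adaptive choices like those computed in [9] can still do much better.
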